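\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hel}{\mathsf{h}}

\title{Exact Capacity Scalability of Fixed-Blocklength Batched Codes for Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed inner blocklength, batched codes on a line of $L$ identical discrete memoryless channels (DMCs) have a capacity that tends to a zero-error rate as $L$ grows. We determine the speed of this convergence for every DMC, assuming that the recoding of a batch is unrestricted and that the batch size is large enough. The gap is $\Theta(\rho^L)$, or $\exp(-\Theta(\zeta^{-L}))$, or exactly zero for all large $L$. The numbers $\rho$ and $\zeta$ are explicit, and they decide which case occurs. For lines of different DMCs whose nonzero transition probabilities are bounded below, we determine the capacity up to a factor independent of $L$. For identical channels with arbitrary alphabets and a fixed batch size, we determine the exponent with which the capacity decays.
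\end{abstract}

\section{Introduction}

A message that crosses many noisy links loses some information at each of them. This paper determines how fast the loss accumulates when every relay processes blocks of a fixed length in the best possible way.

The setting is a line network of $L$ links used with a \emph{batched code} \cite{YW}. The source produces batches of $M$ symbols, a batch occupies $N$ uses of every link, and each intermediate node recodes one batch at a time. The two end nodes may code across any number of batches. We keep $N$ fixed, so that a buffer of constant size can implement every recoding, and we write $C_L$ for the largest achievable rate.

For identical discrete memoryless channels (DMCs), Niesen, Fragouli and Tuninetti \cite{NFT} proved that $NC_L\to\ln m$, where $m$ is the largest size of a zero-error code of length $N$. They also proved exponential convergence when one fixed recoding is repeated at all nodes. For links whose zero-error capacity is $0$, Yang and Wang \cite{YW} allowed both the links and the recodings to differ, and obtained $C_L=O(e^{-c'L})$; see also the extended work \cite{WYDZ}. They proposed infinite alphabets and continuous channels as a further problem.

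These upper bounds do not in general match the achievable exponent. Take binary symmetric channels (BSCs) with crossover probability $0.1$, and $N=2$. The bound of \cite{YW} is $O(0.9999^L)$. Applying a strong data processing inequality to each link \cite{Cohen,PW17} is much better, but cannot give a base below $0.78$. The true order is $0.64^L$. When $m\ge2$, we know of no earlier determination of the speed at which the optimized rate converges.

Our results depend on two numbers attached to $N$ uses of a link. The first, $\eta$, is the largest total variation distance between the output distributions of two inputs \cite{Dob}. The second, $\beta$, is the largest probability with which one input produces an output that another input cannot produce. We prove the following (see Table~\ref{tab:1}).
\begin{enumerate}
\item For different DMCs on fixed alphabets, with nonzero transition probabilities bounded below, $C_L$ is within a constant factor of
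\begin{equation}\label{eq:Lambda}
\Lambda_L=\max_{0\le k\le L}\ \prod_{\ell\le k}\eta_\ell^2\prod_{\ell>k}\beta_\ell .
\end{equation}
Forwarding one bit per batch achieves this order.
\item For identical DMCs, and batches with more than $m$ possible values, the gap $\Delta_L=NC_L-\ln m$ decays exponentially, decays doubly exponentially, or vanishes after finitely many links. All three cases occur, and we give the exact bases $\rho$ and $\zeta$ of the first two.
\item For identical channels with arbitrary alphabets and fixed $M$, we have $C_L^{1/L}\to\max\{\eta^2,\beta\}$, with a suitable extension of the definition of $\beta$.
\end{enumerate}

\begin{table}[tb]
\centering
\caption{Scalability for fixed $M$ and $N$ and unrestricted recoding. The last three rows need more than $m$ batch values.}
\label{tab:1}
\begin{tabular}{ll}
\toprule
links & scalability\\
\midrule
different DMCs, nonzero entries $\ge\varepsilon$ & $C_L=\Theta(\Lambda_L)$\\
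identical, arbitrary alphabets & $C_L^{1/L}\to\max\{\eta^2,\beta\}$\\
\midrule
identical DMCs, $\rho>0$ & $\Delta_L=\Theta(\rho^L)$\\
identical DMCs, $\rho=0<\zeta$ & $\Delta_L=\exp(-\Theta(\zeta^{-L}))$\\
identical DMCs, $\rho=\zeta=0$ & $\Delta_L=0$ for large $L$\\
\bottomrule
\end{tabular}
\end{table}

Two extreme cases of the first result follow from known inequalities. If $\beta_\ell=\eta_\ell$ for all $\ell$, as for erasure channels, the converse holds because $\eta_\ell$ bounds the contraction of relative entropy \cite{Cohen}. If $\beta_L=0$, it follows from \cite{Dob} and the inequality of Duchi, Jordan and Wainwright \cite{DJW}, which bounds the output divergence by a multiple of the squared input total variation when likelihood ratios are bounded. That the order of the links can matter is also known for cascades without recoding \cite{KC}.

To prove the first result in general, we follow the probability of a single final output backwards through the network (Sec.~\ref{sec:diff}). The second result is the hardest (Sec.~\ref{sec:zero}). We use the bottleneck decomposition of \cite{YW} to extract an almost error-free code from any scheme whose rate exceeds the limit. This code splits the inputs of each link into classes, and the first result applies inside each class. The third result (Sec.~\ref{sec:gen}) uses a two-norm inequality of the kind introduced by Doeblin and Fortet \cite{DF}.

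\section{Line Networks and Batched Codes}

\subsection{Model}

We follow \cite{YW}. Link $\ell$ is a memoryless channel $Q_\ell$, and $K_\ell=Q_\ell^{\otimes N}$ describes its $N$ uses for one batch. Denote the input and output sets of $K_\ell$ by $\mc U$ and $\mc Y$. They are finite except in Sec.~\ref{sec:gen}. From now on, an \emph{input} or an \emph{output} means a whole block.

A batch $X$ takes values in $\mc A^M$, where $2\le|\mc A|<\infty$. The source maps it to $U_1$ by a transition matrix $F$. Link $\ell$ maps $U_\ell$ to $Y_\ell$, and node $\ell$ maps $Y_\ell$ to $U_{\ell+1}$ by a transition matrix $\Phi_\ell$, called its \emph{recoding}. The end-to-end channel is $FK_1\Phi_1\cdots\Phi_{L-1}K_L$, and
\[
C_L=\frac1N\sup I(X;Y_L),
\]
where the supremum is over the distribution of $X$, $F$ and all $\Phi_\ell$. Logarithms are natural. For finite alphabets, every recoding can be implemented with a buffer of $O(N)$ bits. Our upper bounds also hold for smaller buffers.

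\subsection{Channel Parameters}

For distributions $P,P'$ on a finite set, let
\begin{align*}
d(P,P')&=\max_E\,\bigl(P(E)-P'(E)\bigr),\\
b(P,P')&=P(\{y:P'(y)=0\}).
\end{align*}
Let $\eta_\ell$ and $\beta_\ell$ be the maxima of $d$ and $b$ over ordered pairs of rows of $K_\ell$. Clearly $\beta_\ell\le\eta_\ell$. Throughout, $\varepsilon\in(0,1]$ is a lower bound on the nonzero entries of all $K_\ell$.

\subsection{Divergence Inequalities}

We use the standard bound
\begin{equation}\label{eq:var}
I(X;Y)\le\sum_x\Pr\{X=x\}\,D(P_{Y|X=x}\|q),
\end{equation}
valid for every distribution $q$, and the bound $D\le\chi^2$. The Hellinger distance $\hel$ is the metric given by $\hel^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. It satisfies $d^2\le\hel^2\le2d$. The next comparison is also standard.

\begin{lemma}\label{lem:hel}
If $q(y)\ge r>0$ for all $y$ and $\hel^2(P,q)\le\xi$, then $D(P\|q)\le c_0\,\xi\ln(2+\xi/r)$, where $c_0$ is an absolute constant.
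\end{lemma}
\begin{proof}
The ratio of $z\ln z-z+1$ to $(\sqrt z-1)^2\ln(2+z)$ has finite limits at $0$, $1$ and $\infty$, so it is bounded. Put $z=P(y)/q(y)$, multiply by $q(y)$ and sum over $y$. It remains to note that $z\le(1+\sqrt{\xi/r})^2\le2+2\xi/r$.
\end{proof}

\section{Line Networks of Different DMCs}\label{sec:diff}

\subsection{One-Bit Recoding}

In a \emph{one-bit scheme}, node $\ell-1$ holds a bit $S_{\ell-1}$. It sends an input $u_\ell$ if the bit is $1$, and an input $u'_\ell$ otherwise. Node $\ell$ sets $S_\ell=1$ exactly when $Y_\ell$ lies in a set $E_\ell$.

Let $S_0$ be uniform and $\alpha_i=\Pr\{S_L=1|S_0=i\}$. The event $S_L=1$ has probability $(\alpha_0+\alpha_1)/2$. Pinsker's inequality, applied to the posterior of $S_0$ on this event, gives
\begin{equation}\label{eq:bit}
I(S_0;S_L)\ge\frac{(\alpha_1-\alpha_0)^2}{4(\alpha_0+\alpha_1)} .
\end{equation}

\begin{lemma}\label{lem:bit}
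Some one-bit scheme has $I(S_0;S_L)\ge\Lambda_L/8$.
\end{lemma}
\begin{proof}
Assume $\Lambda_L>0$, and let $k$ attain the maximum in \eqref{eq:Lambda}. For $\ell\le k$, choose $u_\ell,u'_\ell,E_\ell$ with $K_\ell(E_\ell|u_\ell)-K_\ell(E_\ell|u'_\ell)=\eta_\ell$. For $\ell>k$, choose them with $K_\ell(E_\ell|u_\ell)=\beta_\ell$ and $K_\ell(E_\ell|u'_\ell)=0$. Then
\[
\alpha_1-\alpha_0=\prod_{\ell\le k}\eta_\ell\prod_{\ell>k}\beta_\ell,
\qquad \alpha_0,\alpha_1\le\prod_{\ell>k}\beta_\ell ,
\]
and \eqref{eq:bit} gives the claim.
\end{proof}

\subsection{Converse}

In the next lemma the input set may vary from link to link. We will need this in Sec.~\ref{sec:zero}.

\begin{lemma}\label{lem:col}
Let $W=K_1\Phi_1\cdots\Phi_{L-1}K_L$. Fix $y\in\mc Y$, and let $a=\min_uW(y|u)$ and $a+w=\max_uW(y|u)$. Then
\begin{equation}\label{eq:col}
w^2\le4\varepsilon^{-2}\Lambda_L\,(a+w).
\end{equation}
Consequently, any two rows of $W$ satisfy $\hel^2\le4|\mc Y|\varepsilon^{-2}\Lambda_L$.
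\end{lemma}
\begin{proof}
Let $g_\ell(u)=\Pr\{Y_L=y|U_\ell=u\}$. Denote its minimum by $a_\ell$ and its maximum by $a_\ell+w_\ell$, and put $a_{L+1}=0$, $w_{L+1}=1$. We have $g_\ell=K_\ell\psi_\ell$, where the function $\psi_\ell(v)=\Pr\{Y_L=y|Y_\ell=v\}$ takes values in $[a_{\ell+1},a_{\ell+1}+w_{\ell+1}]$. Hence
\begin{equation}\label{eq:eta}
a_\ell\ge a_{\ell+1},\qquad w_\ell\le\eta_\ell w_{\ell+1}.
\end{equation}
Let $u$ maximize and $u'$ minimize $g_\ell$. On the support of $K_\ell(\cdot|u')$ we have $K_\ell(\cdot|u)\le K_\ell(\cdot|u')/\varepsilon$. Outside it, $K_\ell(\cdot|u)$ has mass at most $\beta_\ell$. Averaging $\psi_\ell-a_{\ell+1}$ with respect to $K_\ell(\cdot|u)$ therefore gives
\begin{equation}\label{eq:beta}
w_\ell\le g_\ell(u)-a_{\ell+1}\le\beta_\ell w_{\ell+1}+\frac{a_\ell-a_{\ell+1}}{\varepsilon}.
\end{equation}

We may assume $w_1>0$, so that all $w_\ell$ are positive. Put $r_\ell=a_\ell/w_\ell$. By \eqref{eq:eta}, $r_1\ge\cdots\ge r_{L+1}=0$ and $a_\ell-a_{\ell+1}\le(r_\ell-r_{\ell+1})w_\ell$. Thus \eqref{eq:beta} implies
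\begin{equation}\label{eq:step}
\Bigl(1-\frac{r_\ell-r_{\ell+1}}{\varepsilon}\Bigr)w_\ell\le\beta_\ell w_{\ell+1}.
\end{equation}
Let $k\in\{0,\ldots,L\}$ be the smallest index with $r_{k+1}\le\varepsilon/2$. The numbers $(r_\ell-r_{\ell+1})/\varepsilon$ for $\ell>k$ are nonnegative, and their sum is at most $1/2$. Multiplying \eqref{eq:step} over $\ell>k$, we obtain
\begin{equation}\label{eq:tail}
w_{k+1}\le2\prod_{\ell>k}\beta_\ell .
\end{equation}
If $k=0$, then $w\le2\Lambda_L$ and \eqref{eq:col} follows.

Suppose $k\ge1$, so that $r_k>\varepsilon/2$. We claim that
\begin{equation}\label{eq:pivot}
w_k^2/a_k\le2\varepsilon^{-2}\eta_k^2w_{k+1}.
\end{equation}
If $\beta_k>0$, then $\eta_k\ge\beta_k\ge\varepsilon$, and \eqref{eq:pivot} follows from $w_k^2/a_k\le2w_k/\varepsilon\le2\eta_kw_{k+1}/\varepsilon$. If $\beta_k=0$, all rows of $K_k$ have the same support. Let $w'\le w_{k+1}$ be the difference between the maximum and minimum of $\psi_k$ on this support. Then $w_k\le\eta_kw'$ and $a_k\ge\varepsilon w'$, which again gives \eqref{eq:pivot}.

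By \eqref{eq:eta}, \eqref{eq:pivot} and \eqref{eq:tail},
\[
\frac{w_1^2}{a_1}\le\frac{w_k^2}{a_k}\prod_{\ell<k}\eta_\ell^2
\le\frac4{\varepsilon^2}\prod_{\ell\le k}\eta_\ell^2\prod_{\ell>k}\beta_\ell .
\]
This proves \eqref{eq:col}. The last statement follows by summing $(\sqrt{a+w}-\sqrt a)^2\le w^2/(a+w)$ over the outputs with $w>0$.
\end{proof}

\begin{theorem}\label{thm:diff}
For a line network of $L$ DMCs in which every nonzero entry of every $K_\ell$ is at least $\varepsilon$,
\[
\frac{\Lambda_L}{8}\le NC_L\le\frac{4|\mc U||\mc Y|}{\varepsilon^2}\,\Lambda_L .
\]
In particular, for identical links and fixed $N$, $C_L=\Theta(\max\{\eta^2,\beta\}^L)$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:bit}. For the upper bound, let $q$ be the average of the rows of $W$. In the notation of Lemma~\ref{lem:col}, $|W(y|u)-q(y)|\le w$ and $q(y)\ge(a+w)/|\mc U|$. So \eqref{eq:col} bounds the $\chi^2$-divergence of every row from $q$ by $4|\mc U||\mc Y|\varepsilon^{-2}\Lambda_L$. Now use \eqref{eq:var} and $I(X;Y_L)\le I(U_1;Y_L)$.
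\end{proof}

\subsection{Examples}

For identical BSCs with crossover probability in $(0,1/2)$, we have $\beta=0$ and $\eta=1-2P_N$. Here $P_N$ is the error probability of the length-$N$ repetition code, with ties broken at random. Thus $C_L=\Theta((1-2P_N)^{2L})$, and passing soft information gains at most a constant factor.

Maximum likelihood decisions at the relays can lose an exponential factor. Let $N=1$, and let the rows be $(0.4,0.4,0.2)$ and $(0,0.2,0.8)$. Such decisions turn every link into a BSC with crossover probability $0.2$, and give rate $\Theta(0.36^L)$. Since $\beta=0.4$, the capacity is $\Theta(0.4^L)$.

Finally, let link $k$ be one of the BSCs above, and let all other links be binary erasure channels with erasure probability $\epsilon\in(0,1)$. Then $C_L=\Theta((1-\epsilon^N)^{L+k})$. Moving this one link from the front of the line to its end squares the capacity, up to a constant factor.

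\section{Convergence to the Zero-Error Rate}\label{sec:zero}

In this section all links are the same DMC, with block channel $K$. Deleting repeated rows of $K$ changes none of the quantities below, so we assume that its rows are distinct.

Two inputs are \emph{confusable} if some output has positive probability under both. A \emph{zero-error code} is a set of pairwise non-confusable inputs, and $m$ is the largest size of such a code. We assume $|\mc A|^M>m$ and study
\[
\Delta_L=NC_L-\ln m\ge0 .
\]

Call two inputs \emph{exchangeable} if there is a zero-error code $\mc D$ of size $m-1$, no word of which is confusable with either of them. Let $\eta_*$ and $\beta_*$ be the maxima of $d$ and $b$ over the rows of exchangeable pairs, and define
\begin{align*}
\rho&=\max\{\eta_*^2,\beta_*\},\\
\zeta&=\max_{\mc C,\,u}K\bigl(\{y:K(y|v)=0\ \forall v\in\mc C\}\,\big|\,u\bigr).
\end{align*}
Here $\mc C$ ranges over the zero-error codes of size $m$, and $u$ over all inputs. By the maximality of $m$, exchangeable inputs are confusable with each other, and every input is confusable with a word of $\mc C$. Hence $\rho<1$ and $\zeta<1$. When $m=1$, all pairs are exchangeable and $\rho=\max\{\eta^2,\beta\}$.

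\subsection{Achievability}

\begin{lemma}\label{lem:ach}
We have $\Delta_L\ge\rho^L/(8m)$. If $\zeta>0$, we also have $\Delta_L\ge\exp(-(2+\ln m)\zeta^{-L})$.
\end{lemma}
\begin{proof}
Take an exchangeable pair attaining $\rho$, with its code $\mc D$. The words of $\mc D$ are relayed without error. On the outputs that they cannot produce, run the one-bit scheme of Lemma~\ref{lem:bit} with this pair and with $k=0$ or $k=L$. Give probability $1/m$ to each word of $\mc D$, and $1/(2m)$ to each member of the pair. The mutual information is at least $\ln m+\rho^L/(8m)$.

Next let $\mc C$ and $u$ attain $\zeta>0$. If a word of $\mc C$ can produce the received output, a node sends that word. Otherwise it sends $u$. The source uses $u$ with probability $\pi$, and otherwise a uniform word of $\mc C$. Let $q$ be the distribution of the decision made by the same rule at the destination.

The words of $\mc C$ contribute $\frac{1-\pi}{m}\sum_{v\in\mc C}\ln\frac1{q(v)}\ge(1-\pi)\ln m$ to the mutual information. The input $u$ survives with probability $\zeta^L$, and $q(u)=\pi\zeta^L$. By the log-sum inequality, it contributes at least $\pi(\zeta^L\ln\frac1\pi-1)$. Thus
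\[
\Delta_L\ge\pi\Bigl(\zeta^L\ln\frac1\pi-1-\ln m\Bigr).
\]
Take $\pi=\exp(-(2+\ln m)\zeta^{-L})$.
\end{proof}

\subsection{Extracting an Almost Error-Free Code}

For the converse, we may take $X=U_1$ by data processing, and deterministic recodings by convexity \cite[Prop.~1]{YW}. Fix such recodings and a distribution $p$ of $X$. Put
\[
\delta_t=I(X;Y_t)-\ln m ,
\]
which is nonincreasing in $t$. We assume $\delta_L>0$, as there is otherwise nothing to prove.

In the rest of this section, $c$ denotes positive constants that depend only on $K$ and may change from line to line. \emph{Large} means above a threshold that depends only on $K$.

Realize link $\ell$ as a random map $G_\ell:\mc U\to\mc Y$. All values $G_\ell(u)\sim K(\cdot|u)$ are independent of each other and of $X$. This is the representation used in \cite{YW}, applied here to whole blocks.

\begin{lemma}\label{lem:bottle}
There are $\sigma\in(0,1)$ and $n_0$, depending only on $K$, such that $\sigma^{n_0}\le1/2$ and the following hold for $n_0\le n\le L$.
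\begin{enumerate}
\item The composition of $n$ consecutive maps $G_\ell$ and the recodings between them takes more than $m$ values with probability at most $\sigma^n$.
\item $\delta_n\le\sigma^n\ln|\mc U|$.
\item If $t=L-n\ge1$, there is $f:\mc Y\to\{1,\ldots,m\}$ with $\ln m-I(X;f(Y_t))\le2\sigma^n\delta_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow the image of $\mc U$ through the links. Its size never increases. If more than $m$ distinct inputs enter a link, two of them are confusable, and the link merges these two with probability at least $\varepsilon^2$. So the probability in 1) is at most $\Pr\{\mathrm{Bin}(n,\varepsilon^2)<|\mc U|\}$, which decays exponentially in $n$.

Conditioning on maps that are independent of $X$ cannot decrease the mutual information. Conditioning on $G_1,\ldots,G_n$ and using 1) gives 2).

For 3), condition on $G_{t+1},\ldots,G_L$, so that $Y_L$ becomes a function of $Y_t$. Let $\lambda\le\sigma^n$ be the probability that this function takes more than $m$ values. Let $\kappa$ be the minimum of $\ln m-I(X;f(Y_t))$ over all $f$. Then
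\[
\ln m\le I(X;Y_L)\le(1-\lambda)(\ln m-\kappa)+\lambda(\ln m+\delta_t),
\]
so $\kappa\le\lambda\delta_t/(1-\lambda)\le2\sigma^n\delta_t$.
\end{proof}

Fix $n\ge n_0$ such that $t=L-n$ is large. The constants below do not depend on $n$. Let $Z=f(Y_t)$ be as in Lemma~\ref{lem:bottle}, and put
\begin{equation}\label{eq:kappa}
\kappa=\bigl(\ln m-H(Z)\bigr)+H(Z|X)\le2\sigma^n\delta_t\le c\sigma^t .
\end{equation}
Let $j(x)$ be a most likely value of $Z$ given $X=x$, and let $e_x=\Pr\{Z\ne j(x)|X=x\}$. The entropy of $Z$ given $X=x$ is at least $-\ln(1-e_x)$, and at least the binary entropy of $e_x$. Hence
\begin{equation}\label{eq:ent}
H(Z|X=x)\ge\max\{e_x,\ e_x\ln(1/e_x)\}.
\end{equation}
In particular, $\sum_xp(x)e_x\le\kappa$.

By Pinsker's inequality, $\Pr\{Z=j\}\ge1/m-\sqrt{\kappa/2}$ for every $j$. As $t$ is large, it follows that $\Pr\{j(X)=j\}\ge1/(2m)$. So there are inputs $x_1,\ldots,x_m$ with $j(x_j)=j$ and $p(x_j)\ge1/(2m|\mc U|)$. They satisfy
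\begin{equation}\label{eq:anchor}
e_{x_j}\le\bar e\triangleq2m|\mc U|\kappa<\varepsilon/2 .
\end{equation}

\subsection{Information Inside a Class}

For $\ell\le t$, let $e_\ell^j(u)=\Pr\{Z\ne j|U_\ell=u\}$, and let $V_{\ell,u}$ be the distribution of $Y_t$ given $U_\ell=u$. We abbreviate $V_x=V_{1,x}$.

\begin{lemma}\label{lem:class}
For all $s\le t$, all $j$, and all inputs $u,u'$,
\[
\hel^2(V_{s,u},V_{s,u'})\le c\bigl(\rho^{t-s+1}+e_s^j(u)+e_s^j(u')\bigr).
\]
\end{lemma}
\begin{proof}
Define the \emph{class} $\mc U_\ell^j=\{v:e_\ell^j(v)<\varepsilon/2\}$. It is nonempty by \eqref{eq:anchor}, because $e_{x_j}$ is an average of the values of $e_\ell^j$. If $v\in\mc U_\ell^j$ and $K(y|v)>0$, then $\Pr\{Z=j|Y_\ell=y\}>1/2$. So inputs in different classes of link $\ell$ are not confusable. Choosing one input from each of the other classes shows that any two members of $\mc U_\ell^j$ are exchangeable.

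If $u$ or $u'$ is outside $\mc U_s^j$, the lemma follows from $\hel^2\le2$. Otherwise modify the network so that, for $s<\ell\le t$, any input of link $\ell$ outside $\mc U_\ell^j$ is replaced by a fixed member of $\mc U_\ell^j$. Links $s,\ldots,t$ are then restricted to their classes, and have parameters at most $\eta_*$ and $\beta_*$. By Lemma~\ref{lem:col}, the modified output distributions for $u$ and $u'$ satisfy $\hel^2\le c\rho^{t-s+1}$.

Started from $u$, the original and modified networks agree until the first $\ell$ with $U_\ell\notin\mc U_\ell^j$. Given that this happens, the original network has $Z\ne j$ with probability at least $\varepsilon/2$. It therefore happens with probability at most $2e_s^j(u)/\varepsilon$. The same argument applies to $u'$. The triangle inequality for $\hel$ and the bound $\hel^2\le2d$ finish the proof.
\end{proof}

Let $\tau\in(0,1/2]$ satisfy $\tau\ge\rho^t+\bar e$. Put $\mc Y_j=f^{-1}(j)$ and $q_j(y)=(1-\tau)V_{x_j}(y)+\tau/|\mc Y|$, and define
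\[
D_x=\sum_jV_x(\mc Y_j)\,D\bigl(V_x(\cdot|\mc Y_j)\,\big\|\,q_j\bigr),
\]
omitting terms of weight zero. Since $I(X;Z)\le\ln m$, the chain rule and \eqref{eq:var} give
\begin{equation}\label{eq:chain}
\delta_t\le I(X;Y_t|Z)\le\sum_xp(x)D_x .
\end{equation}

\begin{lemma}\label{lem:Dx}
For every $x$, $D_x\le c\,(\tau+e_x\ln(1/\tau))$.
\end{lemma}
\begin{proof}
The terms with $j\ne j(x)$ sum to at most $e_x\ln(|\mc Y|/\tau)$. For $j=j(x)$, we have $d(V_x(\cdot|\mc Y_j),V_x)=e_x$ and $d(q_j,V_{x_j})\le\tau$. With Lemma~\ref{lem:class} and \eqref{eq:anchor}, this gives
\[
\hel^2\bigl(V_x(\cdot|\mc Y_j),q_j\bigr)\le c(\tau+e_x).
\]
Apply Lemma~\ref{lem:hel} with $r=\tau/|\mc Y|$. The divergence is at most $c\tau$ if $e_x\le\tau$, and at most $ce_x\ln(1/\tau)$ otherwise.
\end{proof}

\subsection{Converse for $\rho>0$}

\begin{lemma}\label{lem:pos}
If $\rho>0$, then $\Delta_L\le c\rho^L$.
\end{lemma}
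\begin{proof}
Take $\tau=\rho^t+\bar e$. Call a quantity \emph{negligible} if, for large $t$, it is at most $\gamma^t$ with some $\gamma\in(0,1)$ depending only on $K$. By \eqref{eq:kappa}, $\tau$ is negligible. Also $\ln(1/\tau)\le ct$.

We first show that every $D_x$ is negligible. Let $s=\lceil t/2\rceil$, and call an input $u$ \emph{$j$-clean} if $e_s^j(u)\le\sqrt\tau$. For large $t$, no input is clean for two values of $j$. By Markov's inequality, $x_j$ leads to a $j$-clean $U_s$ with probability at least $1-\sqrt\tau$.

Drive all inputs of the first link with the same maps $G_1,\ldots,G_{s-1}$. Except with probability $\sigma^{s-1}+m\sqrt\tau$, at most $m$ values of $U_s$ occur, and $x_1,\ldots,x_m$ lead to $m$ different clean inputs. Then every $x$ leads to a clean input.

By Lemma~\ref{lem:class}, the distributions $V_{s,u}$ for $j$-clean $u$ are at negligible distance from each other, and hence from $V_{x_j}$. Let $\lambda_j$ be the probability that $x$ leads to a $j$-clean input. We have shown that $\|V_x-\sum_j\lambda_jV_{x_j}\|_1$ is negligible.

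Now $V_{x_i}(\mc Y_i)\ge1-\tau$ and $d(q_i,V_{x_i})\le\tau$ for all $i$. So the restriction of $V_x$ to $\mc Y_j$ is at negligible $\ell_1$ distance from $\lambda_jq_j$. Comparing total masses, we may replace $\lambda_j$ by $V_x(\mc Y_j)$. Therefore $V_x(\mc Y_j)\,\hel^2(V_x(\cdot|\mc Y_j),q_j)$ is negligible. Lemma~\ref{lem:hel} gives $D(P\|q_j)\le ct\,\hel^2(P,q_j)$ for every $P$. Hence $D_x\le\gamma^t$ for all $x$, with some $\gamma\in(0,1)$ depending only on $K$.

We combine this with Lemma~\ref{lem:Dx} and \eqref{eq:ent}. If $e_x>\gamma^t$, then $D_x\le e_x\le H(Z|X=x)$. If $e_x\le\gamma^t$, then $e_x\ln(1/\tau)\le ce_x\ln(1/e_x)\le cH(Z|X=x)$. In both cases,
\[
D_x\le c\bigl(\tau+H(Z|X=x)\bigr).
\]
By \eqref{eq:chain} and \eqref{eq:kappa}, there is a constant $c_1$, independent of $n$, such that
\[
\delta_t\le c_1(\rho^t+\kappa)\le c_1\rho^t+2c_1\sigma^n\delta_t .
\]
Choose $n\ge n_0$ with $2c_1\sigma^n\le1/2$. This choice depends only on $K$, and gives $\delta_L\le\delta_t\le2c_1\rho^{L-n}$ for large $L$. The finitely many other values of $L$ are absorbed into the constant.
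\end{proof}

\subsection{Converse for $\rho=0$}

\begin{lemma}\label{lem:zero}
Let $\rho=0$ and let $L$ be large. If $\zeta>0$, then
\[
\Delta_L\le2|\mc U|\exp\bigl(-\varepsilon\zeta^{-(L-n_0-1)}\bigr).
\]
If $\zeta=0$, then $\Delta_L=0$.
\end{lemma}
\begin{proof}
We use the construction of $Z$ twice. First take $t=\lfloor L/2\rfloor$, $n=L-t$ and $\tau=4m|\mc U|\sigma^n\delta_t$. Then $0<\tau\le1/2$ and $\tau\ge\bar e$. By \eqref{eq:chain}, Lemma~\ref{lem:Dx} and \eqref{eq:kappa},
\[
\delta_t\le c\bigl(\tau+\kappa\ln(1/\tau)\bigr)\le c\,\sigma^n\delta_t\ln(1/\tau).
\]
Dividing by $\delta_t>0$ gives $\ln(1/\tau)\ge\sigma^{-n}/c$. Thus
\begin{equation}\label{eq:double}
\delta_{\lfloor L/2\rfloor}\le\sigma^{-n}\exp(-\sigma^{-n}/c),\qquad n=\lceil L/2\rceil .
\end{equation}

Now take $n=n_0$ and $t=L-n_0$, with the corresponding $Z$ and $x_1,\ldots,x_m$. By \eqref{eq:kappa} and \eqref{eq:double}, $\bar e\le c\,\delta_{\lfloor L/2\rfloor}<\varepsilon^L$. The recodings are deterministic, so a nonzero $e_{x_j}$ is at least $\varepsilon^t$. Hence $e_{x_j}=0$ for all $j$.

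It follows that for every $\ell\le t$ and every $j$, some input $v_\ell^j$ has $e_\ell^j(v_\ell^j)=0$. As in the proof of Lemma~\ref{lem:class}, $\mc C_\ell=\{v_\ell^1,\ldots,v_\ell^m\}$ is a zero-error code, and any two choices of $v_\ell^j$ are exchangeable. Since $\rho=0$ and the rows of $K$ are distinct, exchangeable inputs are equal. So $v_\ell^j$ is unique.

For $\ell<t$, every output that $v_\ell^j$ can produce is therefore recoded to $v_{\ell+1}^j$. A batch can stay outside the codes only by producing, at each link $\ell$, an output that no word of $\mc C_\ell$ can produce. This gives
\begin{equation}\label{eq:out}
\Pr\{U_t\notin\mc C_t|X=x\}\le\zeta^{t-1},
\end{equation}
and the probability is zero for $x\in\mc C_1$.

An input $x\notin\mc C_1$ is confusable with at least two words of $\mc C_1$. With none it would enlarge the code, and with exactly one it would be exchangeable with that word. So $U_t$ takes two different values with probability at least $\varepsilon$ each, and
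\begin{equation}\label{eq:leak}
H(U_t|X=x)\ge\varepsilon\qquad(x\notin\mc C_1).
\end{equation}

For $0<\pi\le1/2$, let $q$ be the mixture of the uniform distributions on $\mc C_t$ and on $\mc U$, with weights $1-\pi$ and $\pi$. Then
\begin{multline*}
D(P_{U_t|X=x}\|q)\le\ln m+2\pi-H(U_t|X=x)\\
+\Pr\{U_t\notin\mc C_t|X=x\}\ln\frac{|\mc U|}{\pi}.
\end{multline*}
Suppose $\zeta^{t-1}\ln(|\mc U|/\pi)\le\varepsilon$. By \eqref{eq:out} and \eqref{eq:leak}, the right side is then at most $\ln m+2\pi$ for every $x$. By \eqref{eq:var} and data processing, $\delta_L\le2\pi$.

If $\zeta>0$, take $\pi=|\mc U|\exp(-\varepsilon\zeta^{-(t-1)})$. If $\zeta=0$, letting $\pi\to0$ contradicts $\delta_L>0$, so $\Delta_L=0$.
\end{proof}

Lemmas~\ref{lem:ach}, \ref{lem:pos} and \ref{lem:zero} together prove the following.

\begin{theorem}\label{thm:tri}
Consider a line network of $L$ copies of any DMC, with $N$ fixed and $|\mc A|^M>m$.
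\begin{enumerate}
\item If $\rho>0$, then $NC_L-\ln m=\Theta(\rho^L)$.
\item If $\rho=0<\zeta$, then $NC_L-\ln m=\exp(-\Theta(\zeta^{-L}))$.
\item If $\rho=\zeta=0$, then $NC_L=\ln m$ for all large $L$.
\end{enumerate}
\end{theorem}

All three cases occur with $N=1$ in the family
\[
K=\begin{pmatrix}
1-a&a&0&0&0\\
0&0&1-a&a&0\\
0&z_1&0&z_2&1-z_1-z_2
\end{pmatrix},
\]
where $0<a<1$ and $z_1>0$, so that $m=2$. If $z_2=0$, the first and third inputs are exchangeable, and $\rho>0$. If $z_2>0$, then $\rho=0$ and $\zeta=1-z_1-z_2$. For instance, let $z_1=z_2=1/2$ and let $a$ be small. One link then carries almost $\ln3$ nats, while every sufficiently long line carries exactly $\ln2$.

\section{Channels with General Alphabets}\label{sec:gen}

Let all links have the same block channel $K$, now a Markov kernel between arbitrary measurable spaces $\mc U$ and $\mc Y$. A constraint on each transmitted block can be imposed through the choice of $\mc U$. For $T\ge1$, define
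\[
\theta(T)=\sup_{u,u',E}\bigl(K(E|u)-T\,K(E|u')\bigr),
\]
and put $\eta=\theta(1)$ and $\beta=\lim_{T\to\infty}\theta(T)$. For a DMC these agree with the earlier definitions. The function $\theta$ appears as a contraction coefficient in differential privacy \cite{ADC}.

Write $\chi(P,\mu)$ for the square root of the $\chi^2$-divergence of $P$ from $\mu$. It equals the supremum of $\int g\,\mathrm d(P-\mu)$ over bounded $g$ with $\int g^2\,\mathrm d\mu\le1$.

\begin{lemma}\label{lem:two}
For input distributions $P,\mu$ with $\chi(P,\mu)<\infty$, and $T\ge1$,
\[
\chi(PK,\mu K)\le\sqrt{\theta(T)}\,\chi(P,\mu)+2\sqrt T\,d(P,\mu).
\]
\end{lemma}
\begin{proof}
Let $g$ be bounded with $\int g^2\,\mathrm d(\mu K)\le1$. For each $u$, split $K(\cdot|u)$ into its minimum with the measure $T\mu K$ and a remainder. Since $\mu K$ is an average of rows of $K$, the remainder has mass at most $\theta(T)$. The Cauchy--Schwarz inequality, applied to each part, gives
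\[
|Kg(u)|\le\sqrt T+\sqrt{\theta(T)\,K(g^2)(u)} .
\]
Integrate with respect to $|P-\mu|$, which has mass $2d(P,\mu)$. Another use of Cauchy--Schwarz gives $\int\sqrt{K(g^2)}\,\mathrm d|P-\mu|\le\chi(P,\mu)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:gen}
Consider a line network of identical channels with arbitrary alphabets, with $M$ and $N$ fixed.
\begin{enumerate}
\item $NC_L\ge\frac18\max\{\eta^2,\beta\}^L$ for every $L$.
\item $\lim_{L\to\infty}C_L^{1/L}=\max\{\eta^2,\beta\}$.
\item If $\eta^2>\beta$, then $C_L=\Theta(\eta^{2L})$.
\end{enumerate}
\end{theorem}
\begin{proof}
One-bit schemes whose pairs and sets approach $\eta$ give $NC_L\ge\eta^{2L}/8$ by \eqref{eq:bit}. Suppose $\beta>0$. For large $T$, choose $u,u',E$ with $K(E|u)-TK(E|u')\ge\beta-1/T>0$, and use them at every link. Then $K(E|u')\le1/T$ and $K(E|u)\ge\beta-1/T$. As $T\to\infty$ with $L$ fixed, $\alpha_0\to0$ and $\liminf\alpha_1\ge\beta^L$. So \eqref{eq:bit} gives $NC_L\ge\beta^L/4$. This proves 1).

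For the upper bounds, fix the recodings and a batch value $x$. Let $P_\ell$ be the distribution of $Y_\ell$ given $X=x$, and let $\mu_\ell$ be its distribution for uniform $X$, where $Y_0=X$. Each link contracts $d$ by the factor $\eta$ \cite{Dob}, and recoding increases neither $d$ nor $\chi$. So $\chi_\ell=\chi(P_\ell,\mu_\ell)$ satisfies $\chi_0\le|\mc A|^{M/2}$ and, by Lemma~\ref{lem:two},
\[
\chi_\ell\le\sqrt{\theta(T)}\,\chi_{\ell-1}+2\sqrt T\,\eta^{\ell-1}.
\]
Solving this recursion and using \eqref{eq:var} with $q=\mu_L$, we get
\[
\sqrt{NC_L}\le|\mc A|^{\frac M2}\theta(T)^{\frac L2}
+2\sqrt T\sum_{\ell=1}^L\eta^{\ell-1}\theta(T)^{\frac{L-\ell}2}.
\]
Hence $\limsup C_L^{1/L}\le\max\{\eta^2,\theta(T)\}$ for every $T$, and 2) follows as $T\to\infty$. For 3), choose $T$ with $\theta(T)<\eta^2$, which makes the right side $O(\eta^L)$.
\end{proof}

Since $\beta\le\eta$, the capacity decays exponentially if $\eta<1$, and stays above $1/(8N)$ if $\eta=1$. For infinite alphabets, the condition $\eta<1$ thus takes the place of a vanishing zero-error capacity.

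As an example, take Gaussian links with unit noise variance, where every block has energy at most $NP$. Likelihood ratios between rows have second moment at most $e^{4NP}$, so $\theta(T)\le e^{4NP}/T$ and $\beta=0$. Antipodal blocks attain $\eta$, and
\[
C_L=\Theta\Bigl(\operatorname{erf}\bigl(\sqrt{NP/2}\bigr)^{2L}\Bigr).
\]
It matters that the constraint holds for each block. When only the expected energy is constrained, Polyanskiy and Wu \cite{PW16} showed that information can decay logarithmically slowly.

\section{Concluding Remarks}

For a fixed inner blocklength and unrestricted recoding, the exponential upper bound of \cite{YW} can be improved to the order $\Lambda_L$, and no further. For identical DMCs, the approach to the zero-error rate takes one of three forms, which can be read from the transition matrix.

Two cases remain open. Theorem~\ref{thm:tri} assumes identical links, and we do not know the order of the gap for different links with positive zero-error capacities. Our schemes also assume that the buffer can carry out the required test on a batch. For smaller buffers the upper bounds remain valid, but they may no longer be tight.

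\end{document}
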